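\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cid}{\xrightarrow{D}}
\newcommand{\cip}{\xrightarrow{\Prob}}

\title{Index Inference in Single-Index Bandits:\\ Counterexamples, Correction, and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the main theorem of Arya, Bhattacharjee and Sriperumbudur on the inverse-propensity-weighted index estimator in single-index contextual bandits. The theorem asserts a rate of consistency and a studentized central limit theorem. We prove the rate, as stated, in a few lines. The central limit theorem cannot be proved as stated, because it is false: it fails for the authors' own $\epsilon$-greedy algorithm under a schedule that meets their hypotheses. We give a short proof of the same conclusion under two additional conditions, one on the predictable variance and one on the size of the weights. Neither condition can be dropped, and for nonrandom propensities the resulting criterion is necessary and sufficient. The proof uses second moments and the scalar martingale central limit theorem. It needs no matrix concentration inequality and no bound on the condition number of the covariance.
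\end{abstract}

\section{Introduction}

A contextual bandit chooses its actions from past data, so the observations it collects are neither independent nor representative of the covariate population. Inverse-propensity weighting removes the selection effect and turns estimating equations into martingales. Whether these martingales are asymptotically normal depends on the policy.

\citet{abs}, henceforth ABS, study this question when each arm follows a single-index model. They estimate the index $\beta_i$ by weighted least squares on Stein scores, and their main result (Theorem~1 there) makes two claims:
\begin{align}
t^\alpha(\hat\beta_{i,t}-\beta_i)&\cip 0,\label{eq:rate}\\
V_{\beta,t}^{-1/2}\,t^\alpha(\hat\beta_{i,t}-\beta_i)&\cid\mathcal N(0,I_d),\label{eq:clt}
\end{align}
where $V_{\beta,t}$ is a predictable quadratic variation. Their argument, the only one we know for this statement, passes through more than a dozen auxiliary results, including a Gram matrix bound obtained from a three-way truncation and the matrix Freedman inequality.

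We show that \eqref{eq:rate} holds under their hypotheses and that \eqref{eq:clt} does not. Our proof of \eqref{eq:clt} is therefore a proof of a corrected theorem, with the original conclusion and two more hypotheses.

Several earlier works are close to ours. \citet{chen} prove asymptotic normality of weighted least squares under an $\epsilon$-greedy policy. \citet{guoxu} treat general weighted $Z$-estimators when the inverse propensities converge after scalar rescaling. Our outline (normal equation, martingale limit theorem, Slutsky's lemma) is the standard one in this literature and is also that of ABS. The two added conditions have scalar forerunners in Assumptions~2 and~3 of \citet{hadad}, and normalization by a nonrandom matrix sequence follows \citet{laiwei}. Non-normality caused by an unstable variance is well known \citep{zhang,hadad,guoxu}, and our second counterexample adapts the two-stage experiment of \citet{hadad}.

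\subsection*{Contributions}
\begin{itemize}
\item \textbf{A short proof.} Theorem~\ref{thm:main} gives \eqref{eq:rate} at full strength and \eqref{eq:clt} under the added conditions. The Gram matrix error is measured after normalization, where one second-moment bound controls it.
\item \textbf{Explicit criteria.} Corollary~\ref{cor:fixed} determines exactly when \eqref{eq:clt} holds for nonrandom propensities. Corollary~\ref{cor:greedy} verifies both conditions for a class of $\epsilon$-greedy policies.
\item \textbf{Counterexamples.} Propositions~\ref{prop:jump} and~\ref{prop:switch} refute the original statement in two independent ways.
\end{itemize}

\paragraph*{Notation}
We use $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the Loewner order. Matrix square roots are symmetric. The symbol $\sum_s$ means $\sum_{s=1}^t$. Positive constants $c,C$ do not depend on $s$ or $t$ and may change between occurrences.

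\section{Problem Setup}

There are $L\ge2$ arms. The contexts $X_s\in\R^d$ are i.i.d.\ with known score function $S$, and $W_s=S(X_s)$. Arm $i$ would yield the reward $Y_s(i)=f_i(X_s^\top\theta_i)+\varepsilon_s$. The learner pulls $\hat a_s$ and sees $Y_s=Y_s(\hat a_s)$. Let $\F_s$ be generated by the contexts, actions and rewards of the first $s$ rounds, and write $\E_{s}=\E[\,\cdot\mid\F_{s}]$. We fix an arm $i$, usually omit it from the notation, and set
\[
p_s=\Prob(\hat a_s=i\mid\F_{s-1},W_s),\qquad \omega_s=\frac{\1\{\hat a_s=i\}}{p_s}.
\]

\begin{assumption}[Sampling]\label{ass:sampling}
The pair $(W_s,Y_s(i))$ is independent of $\F_{s-1}$, and the moments $\Gamma=\E[W_sW_s^\top]$ and $m=\E[W_sY_s(i)]$ do not depend on $s$. Given $(\F_{s-1},W_s)$, the action $\hat a_s$ is independent of $Y_s(i)$.
\end{assumption}

\begin{Remark}
(i) This spells out the sampling model that ABS use to derive their unbiased estimating equation. We need no other property of the links or the noise.
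(ii) Like ABS, we identify conditioning on $X_s$ with conditioning on $W_s$, which is exact when $S$ is one-to-one. Otherwise one conditions on $X_s$ throughout, including in (B3) below, and the proofs are unchanged.
\end{Remark}

Section~\ref{sec:alg} recalls the policy, Section~\ref{sec:index} states the results, and the Supplement contains every proof.

\section{Algorithm}\label{sec:alg}

Theorem~\ref{thm:main} allows general policies, but the main examples are \emph{$\epsilon$-greedy}. Such a policy has a nonrandom, nonincreasing schedule $\epsilon_s\in(0,1/2]$. In round $s$ it computes a greedy arm $A_s$ from $(\F_{s-1},W_s)$. It pulls $A_s$ with probability $1-\epsilon_s$ and each other arm with probability $\epsilon_s/(L-1)$.

The K-SIEGE algorithm of ABS is the case in which $A_s$ maximizes a kernel ridge estimate of the reward. We disregard its warm start, since a fixed number of initial rounds contributes only $O_\Prob(1)$ to the sums below.

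\section{Estimation and Inference for the Index Parameter}\label{sec:index}

As in ABS, the target and its estimator are
\[
\beta=\Gamma^{-1}m,\qquad
\hat\beta_t=\Big(\sum_s\omega_sW_sW_s^\top\Big)^{-1}\sum_s\omega_sW_sY_s,
\]
with any convention when the matrix is singular. Put
\[
e_s=Y_s(i)-W_s^\top\beta,\qquad Z_s=\Gamma^{-1}W_s,\qquad
Q_t=\sum_s\E_{s-1}\big[p_s^{-1}e_s^2Z_sZ_s^\top\big].
\]
The studentizing matrix of ABS is $V_{\beta,t}=t^{2\alpha-2}Q_t$, so the statistic in \eqref{eq:clt} equals
\[
T_t=Q_t^{-1/2}\,t(\hat\beta_t-\beta).
\]
The remaining hypotheses of their theorem are listed next, under their labels. Their (A1) is contained in Assumption~\ref{ass:sampling}.

\begin{assumption}[Conditions of ABS]\label{ass:abs}
There are $\alpha\in(0,1/2)$, $\delta>0$ and $\sigma_\beta>0$ for which the following hold.
\begin{enumerate}[leftmargin=3em]
\item[(A2)] \textbf{Exploration.} $p_s\ge p_s^\star>0$, where $p_s^\star$ is nonrandom, as in their proofs. With $w_s=1/p_s^\star$, $N_t=\sum_sw_s$ and $r_t=N_t/t^2$, we have $t^{2\alpha}r_t\to0$.
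\item[(A3)] \textbf{Tails.} The $W_s$ are uniformly sub-Gaussian, so $\sup_s\E\|W_s\|^k<\infty$ for every $k>0$.
\item[(A4)] \textbf{Identifiability.} $\Gamma$ is positive definite.
\item[(B1)] \textbf{Moments.} The $(2+\delta)$-th moments of $|Y_s(i)|$ and $\|W_se_s\|$ are bounded in $s$.
\item[(B2)] \textbf{No dominant weight.} $N_t^{-(1+\delta/2)}\sum_sw_s^{1+\delta/2}\to0$.
\item[(B3)] \textbf{Residual variance.} $\E[e_s^2\mid W_s]\ge\sigma_\beta^2$.
\end{enumerate}
\end{assumption}

If $x_t=\max_{s\le t}w_s/N_t$, the expression in (B2) lies between $x_t^{1+\delta/2}$ and $x_t^{\delta/2}$. Hence
\begin{equation}\label{eq:feller}
\text{(B2)}\iff \max_{s\le t}w_s/N_t\to0 .
\end{equation}
Thus (B2) is a negligibility condition of Feller's type, although ABS use it as a Lyapunov condition.

\subsection{Asymptotic Inference for the Index Parameter}\label{sec:positive}

\begin{assumption}[Additional conditions for normality]\label{ass:new}
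There are nonrandom positive definite matrices $B_t$, with smallest eigenvalues $b_t$, such that:
\begin{enumerate}[leftmargin=3em]
\item[(H1)] \textbf{Stable variance.} $B_t^{-1/2}Q_tB_t^{-1/2}\cip I_d$.
\item[(H2)] \textbf{Small weights.} $b_t^{-1}\sum_sw_s\min\{1,\,w_s/\sqrt{b_t}\}^{\delta}\to0$.
\end{enumerate}
\end{assumption}

\begin{Remark}\label{rem:gaps}
These conditions repair two steps in the Lindeberg verification of ABS (their Proposition~6).
(i) The increments are multiplied there by $V_{\beta,t}^{-1/2}$ and then treated as martingale differences. This is valid if $V_{\beta,t}$ is nonrandom, but in general that matrix depends on the data up to time $t-1$.
(ii) The conditional $(2+\eta)$-th moment of $\omega_s$, with $\eta=\delta/2$, is taken to be $p_s^{-(1+\eta/2)}$, whereas it is $p_s^{-(1+\eta)}$. With the correct exponent, their calculation requires $\sum_sw_s^{1+\eta}=o(t^{1+\eta/2})$.

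Assumption~\ref{ass:new} is weaker than these two requirements. If they hold, take $B_t=Q_t$, and use $b_t\ge ct$ (from \eqref{eq:lower} below) and $\min\{1,x\}^\delta\le x^\eta$.
\end{Remark}

\begin{theorem}[Rate and asymptotic normality]\label{thm:main}
Let Assumptions~\ref{ass:sampling} and~\ref{ass:abs} hold; (B2) may be omitted.
\begin{enumerate}
\item[(a)] $t^\alpha(\hat\beta_t-\beta)\cip0$.
\item[(b)] If Assumption~\ref{ass:new} also holds, then $V_{\beta,t}^{-1/2}\,t^\alpha(\hat\beta_t-\beta)\cid\mathcal N(0,I_d)$.
\end{enumerate}
\end{theorem}

The propensities may tend to zero, and the eigenvalues of $B_t$ may grow at different rates.

\paragraph*{Key steps of the proof}
The normal equation reads $t(\hat\beta_t-\beta)=M_t-G_t(\hat\beta_t-\beta)$, where $M_t$ is a vector martingale and $G_t$ is a matrix martingale.
\begin{enumerate}
\item[(i)] Both have second moments $O(N_t)$, which gives (a).
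\item[(ii)] By (B3), the variance of $G_t$ is controlled by that of $M_t$, up to a factor $\|W_s\|^2$ in each term. This gives $B_t^{-1/2}G_t=O_\Prob(t^\alpha)$, so by (a) the remainder is negligible.
\item[(iii)] The martingale central limit theorem applies to $B_t^{-1/2}M_t$.
\item[(iv)] A trace computation replaces $B_t$ by $Q_t$.
\end{enumerate}

\paragraph*{Special case: nonrandom propensities}
Here (H1) is automatic, and Theorem~\ref{thm:main} covers every case in which \eqref{eq:clt} is true.

\begin{corollary}[Exact criterion]\label{cor:fixed}
Let Assumptions~\ref{ass:sampling} and~\ref{ass:abs} hold with $p_s=p_s^\star$. Then $Q_t$ is nonrandom, and the following are equivalent: the limit \eqref{eq:clt}; condition (H2) with $B_t=Q_t$; and
\begin{equation}\label{eq:lind}
\frac1{N_t}\sum_sw_s\1\{w_s>\eta\sqrt{N_t}\}\to0\qquad\text{for every }\eta>0.
\end{equation}
\end{corollary}

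\paragraph*{Special case: $\epsilon$-greedy sampling}
The next result includes the schedules $\epsilon_s\asymp s^{-\xi}$ for all $0\le\xi<1-2\alpha$, the whole range allowed by (A2).

\begin{corollary}[Regular schedules]\label{cor:greedy}
Let Assumptions~\ref{ass:sampling} and~\ref{ass:abs} hold for an $\epsilon$-greedy policy with $p_s^\star=\epsilon_s/(L-1)$ and $\inf_s\epsilon_{2s}/\epsilon_s>0$. Suppose that, for some nonrandom rule $a^*$,
\[
D_t:=\#\{s\le t:A_s\ne a^*(W_s)\}=o_\Prob(t).
\]
Suppose also that $\inf_s\epsilon_s>0$ or that $\E[W_1W_1^\top\1\{a^*(W_1)\ne i\}]$ is positive definite. Then Assumption~\ref{ass:new} holds, and hence so does \eqref{eq:clt}.
\end{corollary}

Convergence of the greedy rule is a hypothesis here. We do not verify it for the kernel fit in K-SIEGE.

\subsection{Failure of Normality under the Original Conditions}\label{sec:negative}

By a \emph{Gaussian model} we mean $L=2$, $X_s\sim\mathcal N(0,I_d)$, bounded links, and independent $\mathcal N(0,\sigma^2)$ noise with $\sigma>0$. Then $W_s=Z_s=X_s$. Assumption~\ref{ass:sampling}, (A3), (A4), (B1) and (B3) hold, with $\sigma_\beta=\sigma$ and any $\delta$.

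The links and indices are otherwise arbitrary, so the simulation model of ABS is included. Their model assumption (M3), which asks for links in a reproducing kernel Hilbert space and an index with compact range, is met literally by $\theta_i=0$ and $f_i=0$. The examples do not rely on this degenerate choice. Let $n_k=2^{6^k}$ for $k\ge1$.

\begin{proposition}[Failure for K-SIEGE]\label{prop:jump}
In any Gaussian model, run any $\epsilon$-greedy policy with
\begin{equation}\label{eq:schedule}
\epsilon_s=1/2\quad(s\le n_1),\qquad \epsilon_s=n_k^{-3/4}\quad(n_k<s\le n_{k+1}).
\end{equation}
Then Assumptions~\ref{ass:sampling} and~\ref{ass:abs} hold for both arms and every $\alpha\in(0,1/8)$, but \eqref{eq:clt} fails for at least one arm.
\end{proposition}

Just after each drop of the schedule, the predictable variance is dominated by exploratory pulls that most likely have not occurred. The studentized statistic then collapses to zero.

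\begin{proposition}[Failure with constant exploration]\label{prop:switch}
In any Gaussian model with $d=1$, there is an $\epsilon$-greedy policy with $\epsilon_s\equiv1/4$ such that Assumptions~\ref{ass:sampling} and~\ref{ass:abs} hold for every $\alpha\in(0,1/2)$, (H2) holds with $B_t=\E Q_t$, and \eqref{eq:clt} fails for arm~$1$.
\end{proposition}

Proposition~\ref{prop:switch} shows that (H1) cannot be dropped from Theorem~\ref{thm:main}(b). To see the same for (H2), take the nonrandom propensities $p_s=\epsilon_s$ from \eqref{eq:schedule}. They satisfy (H1). At $t=n_k+\sqrt{n_k}$ we have $N_t\sim n_k^{5/4}$, and the ratio in \eqref{eq:lind} tends to $1$. So \eqref{eq:clt} fails by Corollary~\ref{cor:fixed}.

\section{Conclusion}

The rate claimed by ABS follows from second moments alone. Their normal limit fails under the original hypotheses, and it has a short proof once the variance is stable and the weights are small relative to the standard deviation. These two conditions are exact for nonrandom propensities, but we do not claim that they are necessary for every adaptive policy. We have not examined the results of ABS on link functions or regret.

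\begin{thebibliography}{9}

\bibitem[Arya et~al.(2026)]{abs}
S.~Arya, S.~Bhattacharjee and B.~Sriperumbudur.
Kernel single-index bandits: Estimation, inference, and learning.
arXiv:2603.18938, 2026.

\bibitem[Bhatia(1997)]{bhatia}
R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.

\bibitem[Chen et~al.(2021)]{chen}
H.~Chen, W.~Lu and R.~Song.
Statistical inference for online decision making: In a contextual bandit setting.
\emph{Journal of the American Statistical Association}, 116, 2021. arXiv:2010.07283.

\bibitem[Guo and Xu(2026)]{guoxu}
Y.~Guo and Z.~Xu.
Statistical inference for misspecified contextual bandits.
arXiv:2606.22639, 2026. Earlier version: arXiv:2509.06287.

\bibitem[Hadad et~al.(2021)]{hadad}
V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager and S.~Athey.
Confidence intervals for policy evaluation in adaptive experiments.
\emph{Proceedings of the National Academy of Sciences}, 118, 2021. arXiv:1911.02768.

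\bibitem[Hall and Heyde(1980)]{hh}
P.~Hall and C.~C. Heyde.
\emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem[Kallenberg(2002)]{kallenberg}
O.~Kallenberg. \emph{Foundations of Modern Probability}, second edition. Springer, 2002.

\bibitem[Lai and Wei(1982)]{laiwei}
T.~L. Lai and C.~Z. Wei.
Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems.
\emph{Annals of Statistics}, 10:154--166, 1982.

\bibitem[Zhang et~al.(2020)]{zhang}
K.~W. Zhang, L.~Janson and S.~A. Murphy.
Inference for batched bandits.
\emph{Advances in Neural Information Processing Systems}, 33, 2020.

\end{thebibliography}

\appendix
\section*{Supplement}

No result of ABS is used. We rely on three textbook facts, the last only for the necessity part of Corollary~\ref{cor:fixed}.
\begin{itemize}
\item \textbf{Martingale central limit theorem} \citep[Corollary~3.1]{hh}. For each $t$, let $(\zeta_{t,s})_{s\le t}$ be square-integrable martingale differences for $(\F_s)$. If $\sum_s\E_{s-1}\zeta_{t,s}^2\cip1$ and $\sum_s\E_{s-1}[\zeta_{t,s}^2\1\{|\zeta_{t,s}|>\eta\}]\cip0$ for all $\eta>0$, then $\sum_s\zeta_{t,s}\cid\mathcal N(0,1)$.
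\item \textbf{Monotonicity of the square root} \citep[Section~V.1]{bhatia}. If $0\preceq A\preceq B$, then $A^{1/2}\preceq B^{1/2}$.
\item \textbf{Feller's converse} \citep[Theorem~5.12]{kallenberg}. For each $t$, let $(\zeta_{t,s})_{s\le t}$ be independent and centered, with variances summing to $1$. If $\max_s\E\zeta_{t,s}^2\to0$ and $\sum_s\zeta_{t,s}\cid\mathcal N(0,1)$, then $\sum_s\E[\zeta_{t,s}^2\1\{|\zeta_{t,s}|>\eta\}]\to0$ for all $\eta>0$.
\end{itemize}

\section{Proofs of Section~\ref{sec:positive}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $(\F_{s-1},W_s,Y_s(i))$, the weight $\omega_s$ has mean $1$ and second moment $1/p_s\le w_s$. Also $\E_{s-1}[Z_se_s]=0$ and $\E_{s-1}[Z_sW_s^\top]=I_d$. Hence
\[
M_t=\sum_s\omega_sZ_se_s,\qquad G_t=\sum_s(\omega_sZ_sW_s^\top-I_d)
\]
are martingales, and $Q_t$ is the predictable quadratic variation of $M_t$. Whenever $tI_d+G_t$ is invertible, the definition of $\hat\beta_t$ gives
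\begin{equation}\label{eq:normal}
(tI_d+G_t)(\hat\beta_t-\beta)=M_t .
\end{equation}
By (B3) and $p_s\le1$, with $Q_0=0$,
\begin{equation}\label{eq:lower}
Q_s-Q_{s-1}\succeq\sigma_\beta^2\,\E_{s-1}\big[p_s^{-1}Z_sZ_s^\top\big]\succeq\sigma_\beta^2\,\Gamma^{-1}.
\end{equation}

\textbf{Step 1: the rate.}
Martingale increments are orthogonal, so (A2), (A3) and (B1) give
\begin{equation}\label{eq:second}
\E\|M_t\|^2+\E\|G_t\|_F^2\le CN_t=o(t^{2-2\alpha}).
\end{equation}
Thus $G_t/t\cip0$ and $t^{\alpha-1}M_t\cip0$. So \eqref{eq:normal} holds with probability tending to one, and (a) follows.

\textbf{Step 2: the remainder.}
Assume (H1). Together with \eqref{eq:lower}, it gives $b_t\ge ct$ for large $t$. We use the usual stopping device: for fixed $t$, let
\[
\chi_s=\1\{\tr(B_t^{-1}Q_s)\le2d\},\qquad G_t'=\sum_s\chi_s(\omega_sZ_sW_s^\top-I_d).
\]
The indicator $\chi_s$ is $\F_{s-1}$-measurable and nonincreasing in $s$. By (H1), $\Prob(\chi_t=1)\to1$, so $\Prob(G_t'=G_t)\to1$. Use orthogonality, split at $\|W_s\|=t^\alpha$, and apply \eqref{eq:lower} to the part where $\|W_s\|\le t^\alpha$:
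\begin{align*}
\E\|B_t^{-1/2}G_t'\|_F^2
&\le\sum_s\E\big[\chi_s\,p_s^{-1}\|B_t^{-1/2}Z_s\|^2\|W_s\|^2\big]\\
&\le\frac{t^{2\alpha}}{\sigma_\beta^2}\,\E\sum_s\chi_s\,\tr\big(B_t^{-1}(Q_s-Q_{s-1})\big)
+\frac{CN_t}{b_t}\sup_s\E\big[\|W_s\|^4\1\{\|W_s\|>t^\alpha\}\big].
\end{align*}
The sum telescopes to at most $2d$. The supremum is at most $t^{-2}\sup_s\E\|W_s\|^{4+2/\alpha}$, so the last term tends to zero. Therefore $B_t^{-1/2}G_t=O_\Prob(t^\alpha)$. By (a), $B_t^{-1/2}G_t(\hat\beta_t-\beta)\cip0$, and \eqref{eq:normal} yields
\begin{equation}\label{eq:linear}
B_t^{-1/2}\,t(\hat\beta_t-\beta)=B_t^{-1/2}M_t+o_\Prob(1).
\end{equation}

\textbf{Step 3: the leading term.}
Fix a unit vector $v$, and put $\zeta_{t,s}=\omega_se_s\,v^\top B_t^{-1/2}Z_s$ and $u_s=\|Z_se_s\|$. Since $B_t$ is nonrandom, the $\zeta_{t,s}$ are martingale differences. Their conditional variances sum to $v^\top B_t^{-1/2}Q_tB_t^{-1/2}v\cip1$. We have $|\zeta_{t,s}|\le\omega_su_s/\sqrt{b_t}$ and $\omega_s\le w_s$, so for $0<\eta\le1$,
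\[
\1\{|\zeta_{t,s}|>\eta\}\le\eta^{-\delta}\min\{1,|\zeta_{t,s}|\}^\delta
\le\eta^{-\delta}\min\{1,w_s/\sqrt{b_t}\}^\delta(1+u_s)^\delta .
\]
By (B1), $\E[\omega_s^2u_s^2(1+u_s)^\delta]\le Cw_s$. Hence, by (H2),
\[
\sum_s\E\big[\zeta_{t,s}^2\1\{|\zeta_{t,s}|>\eta\}\big]
\le\frac{C}{\eta^{\delta}b_t}\sum_sw_s\min\{1,w_s/\sqrt{b_t}\}^\delta\to0 .
\]
The martingale central limit theorem and the Cram\'er--Wold device give $B_t^{-1/2}M_t\cid\mathcal N(0,I_d)$.

\textbf{Step 4: studentization.}
Fix $\rho>1$. By (H1), $\rho^{-2}Q_t\preceq B_t\preceq\rho^2Q_t$ with probability tending to one. On this event $B_t^{1/2}\succeq\rho^{-1}Q_t^{1/2}$, so
\[
\|Q_t^{-1/2}B_t^{1/2}-I_d\|_F^2
=\tr(Q_t^{-1}B_t)-2\,\tr(Q_t^{-1/2}B_t^{1/2})+d
\le d\,(\rho^2-2\rho^{-1}+1).
\]
Letting $\rho\downarrow1$ shows that $Q_t^{-1/2}B_t^{1/2}\cip I_d$. Multiply \eqref{eq:linear} on the left by this matrix. Step~3 and Slutsky's lemma give $T_t\cid\mathcal N(0,I_d)$, which is (b).
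\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Here $Q_t=\sum_sw_s\E[e_s^2Z_sZ_s^\top]$ is nonrandom, and $cN_tI_d\preceq Q_t\preceq CN_tI_d$. Take $B_t=Q_t$. For $0<\eta\le1$ and $x\ge0$,
\[
\eta^\delta\1\{x>\eta\}\le\min\{1,x\}^\delta\le\eta^\delta+\1\{x>\eta\}.
\]
So (H2) is equivalent to \eqref{eq:lind}, and it implies \eqref{eq:clt} by Theorem~\ref{thm:main}.

Conversely, assume \eqref{eq:clt}. Step~2 did not use (H2), so \eqref{eq:linear} gives $\sum_s\zeta_{t,s}\cid\mathcal N(0,1)$ for the array of Step~3. Write
\[
\zeta_{t,s}=\omega_sy_{t,s}/\sqrt{N_t},\qquad y_{t,s}=\sqrt{N_t}\,e_s\,v^\top Q_t^{-1/2}Z_s .
\]
By (B1) and (B3), $2\kappa^2\le\E y_{t,s}^2\le C$ for a constant $\kappa>0$. In particular, $\E[y_{t,s}^2\1\{|y_{t,s}|>\kappa\}]\ge\kappa^2$. Since $p_s$ is nonrandom, $\omega_s$, $y_{t,s}$ and $\F_{s-1}$ are independent. The $\zeta_{t,s}$ are therefore independent for fixed $t$, and their variances tend to zero uniformly by \eqref{eq:feller}. Feller's converse gives
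\[
\frac{\kappa^2}{N_t}\sum_sw_s\1\{w_s>\eta\sqrt{N_t}\}
\le\sum_s\E\big[\zeta_{t,s}^2\1\{|\zeta_{t,s}|>\kappa\eta\}\big]\to0. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:greedy}]
The conditions on the schedule give $N_t\ge(t/2)w_{\lceil t/2\rceil}\ge c\,tw_t$. Let $\bar p_s$ be the propensity obtained by replacing $A_s$ with $a^*(W_s)$, and put $B_t=\sum_s\E[\bar p_s^{\,-1}e_s^2Z_sZ_s^\top]$. Under either alternative in the statement, (B3) gives $b_t\ge cN_t$. For every $K>0$, (B1) gives
\[
\E\|Q_t-B_t\|\le w_t\sum_s\E\big[u_s^2\1\{A_s\ne a^*(W_s)\}\big]
\le w_t\big(K^2\,\E D_t+CtK^{-\delta}\big).
\]
Since $D_t\le t$, we have $\E D_t=o(t)$. Letting $t\to\infty$ and then $K\to\infty$ shows that $\E\|Q_t-B_t\|=o(tw_t)=o(b_t)$, which implies (H1). Finally, $\max_{s\le t}w_s/\sqrt{b_t}\le C\sqrt{N_t}/t\to0$ and $N_t\le Cb_t$, which imply (H2).
\end{proof}

\section{Proofs of Section~\ref{sec:negative}}

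\begin{proof}[Proof of Proposition~\ref{prop:jump}]
Take $w_s=1/\epsilon_s$, so that $1\le w_s\le2s^{3/4}$. Both $r_t$ and $\max_{s\le t}w_s/N_t$ are then at most $2t^{-1/4}$. This proves (A2) for $\alpha<1/8$ and, by \eqref{eq:feller}, also (B2). The same bounds hold if $p_s^\star$ is the smallest propensity of a single arm.

Let $k\ge2$, $n=n_k$ and $t=n+\sqrt n$. We call the rounds $n<s\le t$ the \emph{block}, and take limits as $k\to\infty$.

\textbf{Both estimation errors are small.}
For $s\le n$ we have $w_s\le n_{k-1}^{3/4}=n^{1/8}$. So $N_n\le n^{9/8}$, and $M_n=O_\Prob(n^{9/16})$ by \eqref{eq:second}. With probability at least $1-n^{-1/4}$, every pull in the block is greedy. On that event $\omega_s\le2$ throughout the block, and
\[
\|M_t-M_n\|\le2\sum_{n<s\le t}u_s=O_\Prob(n^{1/2}).
\]
Since $G_t/t\cip0$, equation \eqref{eq:normal} gives $t(\hat\beta_{i,t}-\beta_i)=O_\Prob(n^{9/16})$ for $i=1,2$.

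\textbf{One variance is large.}
Put $\pi_{s,i}=\Prob(A_s\ne i\mid\F_{s-1})$. For every unit vector $v$ we have $\Prob(|v^\top W_s|\le1/4)\le1/4$, so
\[
\E_{s-1}\big[(v^\top W_s)^2\1\{A_s\ne i\}\big]\ge\tfrac1{16}\big(\pi_{s,i}-\tfrac14\big).
\]
In the block, arm $i$ has propensity $n^{-3/4}$ on $\{A_s\ne i\}$. Thus \eqref{eq:lower} gives
\[
\lambda_{\min}(Q_{i,t})\ge\frac{\sigma^2n^{3/4}}{16}\sum_{n<s\le t}\big(\pi_{s,i}-\tfrac14\big).
\]
As $\pi_{s,1}+\pi_{s,2}=1$, it follows that $\max_i\lambda_{\min}(Q_{i,t})\ge\sigma^2n^{5/4}/64$ almost surely.

Combining the two bounds,
\[
\min_{i=1,2}\|T_{i,t}\|=O_\Prob(n^{9/16-5/8})=o_\Prob(1).
\]
If \eqref{eq:clt} held for both arms, then $\limsup_k\Prob(\min_i\|T_{i,t}\|\le\eta)\le2\,\Prob(\chi_d^2\le\eta^2)$, where $\chi_d^2$ is a chi-squared variable with $d$ degrees of freedom. The right side is less than $1$ for small $\eta>0$, a contradiction.
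\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:switch}]
All quantities refer to arm~$1$. The policy compares the estimate with a fixed threshold, which we take equal to $\beta$. If $\hat\beta_{n_k}$ is well defined and below the threshold, set $A_s=2$ for $n_k<s\le2n_k$. In all other rounds set $A_s=1$. By \eqref{eq:normal}, the switch occurs exactly when $M_{n_k}<0$.

Thus $1/p_s\in\{4/3,4\}$, and we may take $w_s=4$. Moreover, $Q_t=\Lambda\sum_s1/p_s$ with $\Lambda=\E[W_1^2e_1^2]>0$. Conditions (A2), (B2) and (H2) follow at once.

Let $n=n_k$ and $q=4n\Lambda/3$. At most $2n_{k-1}=o(n)$ of the first $n$ rounds have $A_s=2$, so $Q_n/q\to1$ uniformly over outcomes. Since $\omega_s\le4$, the Lindeberg condition follows from (B1). The martingale central limit theorem then gives $U_k:=M_n/\sqrt q\cid U\sim\mathcal N(0,1)$, and $\E U_k^2\le3$.

The variable $Q_{2n}$ is $\F_n$-measurable, and $Q_{2n}/q=2+2\cdot\1\{U_k<0\}+o(1)$ uniformly. By the martingale property and uniform integrability,
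\[
\E\frac{M_{2n}}{\sqrt{Q_{2n}}}=\E\frac{M_n}{\sqrt{Q_{2n}}}
\longrightarrow\E\frac{U}{\sqrt{2+2\cdot\1\{U<0\}}}
=\frac1{\sqrt{2\pi}}\Big(\frac1{\sqrt2}-\frac12\Big)>0 .
\]
Suppose that \eqref{eq:clt} held. By \eqref{eq:normal} and $G_t/t\cip0$, we would have $M_t/\sqrt{Q_t}\cid\mathcal N(0,1)$. These variables have second moments at most $3$, so their means would tend to zero. This contradicts the last display.
\end{proof}

\end{document}
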